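\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dclean}{\mathcal{D}_{\mathrm{clean}}}
\newcommand{\Dcorr}{\mathcal{D}_{\mathrm{corr}}}
\newcommand{\Dbdry}{\mathcal{D}_{\mathrm{bdry}}}
\newcommand{\Dmid}{\mathcal{D}_{\mathrm{mid}}}
\newcommand{\Dbulk}{\mathcal{D}_{\mathrm{corr}}^{\mathrm{bulk}}}
\newcommand{\Dtail}{\mathcal{D}_{\mathrm{corr}}^{\mathrm{tail}}}
\newcommand{\atrim}{\alpha_{\mathrm{trim}}}
\newcommand{\vtail}{v_{\mathrm{tail}}}
\newcommand{\tb}{\tau^2_{\mathrm{bdry}}}
\newcommand{\cis}{\mathrm{cis}}
\newcommand{\Vhat}{\widehat V}
\newcommand{\rbar}{\overline\rho}

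\title{A Short Proof of Rank-Variance Separation\\ under Label Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horv\'ath, Sintorn and Singh score training examples by the variance of their loss ranks under $K$ independent proxies, and prove that for large $K$ this separates most corrupted examples from clean boundary ones. Their proof applies McDiarmid's inequality to the sample variance and treats a second score, the total rank variance, by a separate argument. We give one short proof for both scores. A single identity places each score between averages of independent terms, all of which have the population score as their mean. Hoeffding's inequality for averages is then the only concentration result needed. The theorem follows with its original radius, confidence level and contamination bound, under a slightly weaker gap condition.
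\end{abstract}

\section{Introduction}

Selecting training examples by the size of their loss tends to select the mislabelled ones. \citet{hss2026} quantify this effect and propose two scores built from the loss ranks of $K$ proxy models: the between-proxy rank variance (DR-IS) and the total rank variance (TRV). Their main theorem, on high-quantile separation (their Theorem~3), says that with enough proxies the top-scoring subset avoids every corrupted example whose rank is pinned near the top. It also bounds how many other corrupted examples can enter.

\paragraph{Where the work lies.} A sample variance is not an average of independent terms, because every term contains the sample mean. The original proof therefore bounds the effect of replacing one proxy, applies McDiarmid's martingale inequality, and corrects for the bias of the sample variance. It then goes through concentration and selection a second time for TRV.

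\paragraph{A sandwich.} Let $X_1,\dots,X_K\in[0,1]$ be i.i.d.\ with mean $\mu$, and consider
\[
L(t)=\frac1K\sum_k(X_k-\mu)(X_k-t).
\]
For every fixed $t$, this is an average of independent terms with mean $\Var X_1$. At the random point $t=\overline X$, it is the sample variance. Since $L$ is affine, the sample variance is at least $\min\{L(0),L(1)\}$. It is also at most $L(\mu)$. Three ordinary averages thus control it, with no remainder term.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,topsep=2pt,itemsep=1pt]
\item \textbf{A simpler proof of separation} (Proposition~\ref{prop:sandwich} and Theorem~\ref{thm:main}): one argument covers both scores, without martingales, bounded differences, U-statistics or the bias formula.
\item \textbf{A shorter comparison with random selection} (Theorem~\ref{thm:auroc}): we also reprove the other theorem of \citet{hss2026}, removing its analysis of two quadratics. The separation proof does not use this theorem.
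\end{enumerate}

\paragraph{Scope.} The model, the scores and both theorems are due to \citet{hss2026}; the contribution here is the argument. The only result we quote is Hoeffding's inequality for averages, whose standard proof is included in Appendix~\ref{app:hoeffding}.

\section{Related Work}

\paragraph{Concentration of the sample variance.} Several tools could supply the concentration step. \citet{hss2026} use bounded differences \citep{mcdiarmid1989}. The U-statistic inequality of \citet{hoeffding1963}, stated for the variance by \citet[Proposition~1]{nguyen2019}, gives a better constant. Its proof rewrites the statistic as an average over pairings of the sample and applies Jensen's inequality to the exponential moment, before running the argument for independent sums. \citet{maurer2009} use concentration of self-bounding functions, and \citet{bentkus2009} give further refined tail bounds. The sandwich replaces these reductions by a pointwise inequality.

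\paragraph{Reduction to averages.} The closest arguments estimate a second moment and the sample mean separately and add the two errors \citep{audibert2009,lampert2018,martinez2025}. The upper half of our sandwich is the classical fact, also behind the first and last of these works, that the mean minimizes the squared deviation. The lower half takes a minimum of two unbiased averages, so no errors are added and the radius is not split. We know of no earlier use of it, although it is elementary enough to have been noticed before.

\paragraph{Selection and ranking.} The bounds on the population scores and the Markov count of the tail (Steps~2 and~3 of our proof) follow \citet{hss2026}, as do the proofs of parts (i) and (ii) of Theorem~\ref{thm:auroc}. Bounding the AUROC from a single operating point is a known device; see, for example, \citet{stein2022}.

\section{Scores, Visits and Contamination}

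\begin{assumption}[Contamination]\label{assu:contam}
The $N$ examples are partitioned into $\Dclean$ and $\Dcorr$, where $|\Dcorr|=\varepsilon N$ and $0\le\varepsilon<\frac12$. The data and the partition do not depend on the draw of the proxies.
\end{assumption}

A score $s\ge0$ orders the examples, with a fixed rule for ties. For a keep fraction $\alpha>0$ with $\alpha N$ an integer, $S_\alpha$ denotes the top $\alpha N$ examples and $\cis=|S_\alpha\cap\Dcorr|/(\alpha N)$ their contamination. This is all the notation that Section~\ref{sec:rank} needs.

For the next theorem, let $A_s$ (the AUROC) be the probability that a uniform corrupted example outranks an independent uniform clean one. Let $\bar s>0$ be the mean score and $x_s\bar s$ the mean score on $\Dcorr$. A sampling distribution $q$ has weights $\omega_i=(Nq_i)^{-1}$ and corrupted mass $Q(q)=\sum_{i\in\Dcorr}q_i$. The score sampler with smoothing $\xi\ge0$ is $q^s_i\propto s_i+\xi\bar s$.

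\begin{theorem}[Visits and contamination; Theorem~1 of \citealp{hss2026}]\label{thm:auroc}
Suppose Assumption~\ref{assu:contam} holds and $\varepsilon>0$.
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
\item \textbf{Visits.} $Q(q)=\frac1N\sum_{i\in\Dcorr}\omega_i^{-1}$ for $q>0$, and $Q(q^s)=\varepsilon\frac{x_s+\xi}{1+\xi}$. So $Q(q^s)\ge\varepsilon$ exactly when $x_s\ge1$, that is, when the mean score on $\Dcorr$ is at least that on $\Dclean$. This is the case for a non-decreasing function of the loss if all corrupted losses exceed all clean ones.
\item \textbf{AUROC bounds.} The quantity $c=\alpha\,\cis$ satisfies
\[
c(1-\varepsilon-\alpha+c)\le A_s\,\varepsilon(1-\varepsilon),\qquad(\alpha-c)(\varepsilon-c)\le(1-A_s)\,\varepsilon(1-\varepsilon),
\]
and each bound is attained by some block ordering.
\item \textbf{Random selection.} $A_s\le\alpha(1-\alpha)$ implies $\cis\le\varepsilon$; $A_s\ge1-\alpha(1-\alpha)$ implies $\cis\ge\varepsilon$; and $A_s=1$ implies $\cis=\min(1,\varepsilon/\alpha)$.
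\end{enumerate}
\end{theorem}

Part (iii) follows at once from the fact that $\alpha$ lies between the kept fractions of the two classes (Appendix~\ref{app:auroc}).

\section{Rank Disagreement}\label{sec:rank}

\subsection{Two rank statistics and one sandwich}

Proxies $h_1,\dots,h_K$ are drawn independently from a distribution $\mathcal P$. A proxy $h$ gives example $i$ a normalized loss rank $\rho_i(h)\in[0,1]$, with $1$ the hardest. Write $\rho_{ik}=\rho_i(h_k)$, $\rbar_i=\frac1K\sum_k\rho_{ik}$ and $\mu_i=\E_{\mathcal P}[\rho_i]$. For $p\in\{1,2\}$, define a score and its population version by
\[
\Vhat_i=\frac1K\sum_k\rho_{ik}^{\,p}-\rbar_i^{\,2},\qquad V_i=\E_{\mathcal P}[\rho_i^{\,p}]-\mu_i^2 .
\]
The case $p=2$ is the DR-IS score $\widehat\sigma_i^2$, with $V_i=\Var_{\mathcal P}[\rho_i]$. The case $p=1$ is TRV, $\rbar_i(1-\rbar_i)$, with $V_i=\mu_i(1-\mu_i)$. Since $x^2\le x^p\le x$ on $[0,1]$, in both cases
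\begin{equation}\label{eq:V}
0\le V_i\le\mu_i(1-\mu_i).
\end{equation}

\begin{proposition}[Sandwich]\label{prop:sandwich}
For fixed $t\in[0,1]$, let $L_i(t)=\frac1K\sum_k\bigl(\rho_{ik}^{\,p}-(\mu_i+t)\rho_{ik}+\mu_it\bigr)$, an average of independent terms with mean $V_i$.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=*]
\item \textbf{Order.} $\min\{L_i(0),L_i(1)\}\le\Vhat_i\le L_i(\mu_i)$.
\item \textbf{Range.} The terms of $L_i(t)$ lie in a fixed interval of length $1$, and those of $L_i(\mu_i)$ in one of length $1-2V_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Expanding gives
\[
L_i(t)=\Vhat_i+(\rbar_i-\mu_i)(\rbar_i-t).
\]
The product is a square at $t=\mu_i$. It is non-positive at $t=0$ or at $t=1$, because $\rbar_i-1\le0\le\rbar_i$.

(b) Put $z=(\mu_i+t)/2\in[0,1]$. Up to an additive constant, each term is $x^p-2zx+z^2$ with $x\in[0,1]$, and
\[
0\le(x-z)^2\le x^p-2zx+z^2\le x(1-z)^2+(1-x)z^2\le1-2z(1-z).
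\]
The right side is at most $1$, and by \eqref{eq:V} at most $1-2V_i$ when $t=\mu_i$.
\end{proof}

\subsection{Separation for large ensembles}

\begin{assumption}[Pinned bulk]\label{assu:bulk}
$\Dcorr$ is partitioned into $\Dbulk$ and $\Dtail$, with $|\Dtail|=\atrim\varepsilon N$. For some $\tau,\gamma\in[0,1]$, each $i\in\Dbulk$ has $\Prob_{\mathcal P}(\rho_i<1-\tau)\le\gamma$.
\end{assumption}

\begin{assumption}[Clean side]\label{assu:clean}
For DR-IS, $\Var_{\mathcal P}[\rho_j]\ge\tb$ on a set $\Dbdry\subseteq\Dclean$. For TRV, $\mu_j\in[m,1-m]$ on a set $\Dmid\subseteq\Dclean$, where $0\le m\le\frac12$.
\end{assumption}

By \eqref{eq:V}, the first condition implies the second with $\Dmid=\Dbdry$ and $m(1-m)=\tb$. From here on, the two scores differ only in the following parameters.
\begin{center}
\begin{tabular}{lccc}
\toprule
Score & bulk ceiling $u$ & clean floor $\beta$ & clean set $\mathcal C$\\
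\midrule
DR-IS ($p=2$) & $\tau^2/4+\gamma$ & $\tb$ & $\Dbdry$\\
TRV ($p=1$) & $\tau+\gamma$ & $m(1-m)$ & $\Dmid$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[High-quantile separation]\label{thm:main}
Fix either score, let $\delta\in(0,1)$, and set $r_K=\sqrt{\log(2N/\delta)/(2K)}$. Under Assumptions~\ref{assu:contam}--\ref{assu:clean}, the following hold together with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),nosep,leftmargin=*]
\item \textbf{Scores.} $\Vhat_i\le(1-\frac1K)u+r_K$ for all $i\in\Dbulk$, and $\Vhat_j\ge\beta-r_K$ for all $j\in\mathcal C$.
\item \textbf{Separation.} If $\beta-(1-\frac1K)u>2r_K$ and $|\mathcal C|\ge\alpha N$, then $S_\alpha\cap\Dbulk=\emptyset$.
\item \textbf{Contamination.} If, in addition, $V_i$ averages at most $\vtail$ over $\Dtail$, then
\[
\cis\le\frac{\atrim\,\varepsilon}{\alpha}\min\Bigl(1,\frac{\vtail}{u}\Bigr),
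\]
where the minimum is read as $1$ if $u=0$.
\end{enumerate}
\end{theorem}

The proof applies Hoeffding's inequality to the averages of Proposition~\ref{prop:sandwich} and counts the selected tail examples (Appendix~\ref{app:main}). The statement contains Theorem~3 of \citet{hss2026}. That theorem has the lower floor $(1-\frac1K)\beta-r_K$, and its gap condition $(1-\frac1K)(\beta-u)>2r_K$ implies the one in (ii). Its TRV clause is spelled out in their Proposition~5, with the bulk bound $u+r_K$, the floor $\beta-r_K$, the gap condition $\beta-u>2r_K$ and the conclusion $\cis\le\atrim\varepsilon/\alpha$. These follow from the case $p=1$.

\section{Discussion}

\paragraph{Limitations.} We keep the radius $r_K$, so the guarantee still needs a large ensemble and says nothing at the value $K=3$ used in practice. The specialized variance inequalities of Section~2 give smaller radii, at the price of longer proofs.

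\paragraph{Conclusion.} Both rank statistics lie between averages of independent terms that are centered at the population score. Once this is observed, separation is a union bound over at most $2N$ one-sided deviations of ordinary averages.

\appendix

\section{Proof of Theorem~\ref{thm:auroc}}\label{app:auroc}

\begin{proof}
\emph{(i)} Sum $q_i=\omega_i^{-1}/N$ and $q^s_i=(s_i+\xi\bar s)/((1+\xi)N\bar s)$ over $\Dcorr$. The remaining claims hold because $\bar s$ is a weighted mean, with positive weights, of the two class means.

\emph{(ii)} Let $a=c/\varepsilon$ and $b=(\alpha-c)/(1-\varepsilon)$ be the fractions of $\Dcorr$ and $\Dclean$ that are kept. A kept example outranks a dropped one, so
\[
a(1-b)\le A_s,\qquad b(1-a)\le1-A_s .
\]
Multiplying by $\varepsilon(1-\varepsilon)$ gives the bounds. The first is an equality when the clean examples come first within both the kept and the dropped block, and the second when the corrupted ones do.

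\emph{(iii)} We have $\cis=\varepsilon a/\alpha$ and $\alpha=\varepsilon a+(1-\varepsilon)b$. If $\cis>\varepsilon$, then $a>\alpha>b$, so $A_s>\alpha(1-\alpha)$. If $\cis<\varepsilon$, then $b>\alpha>a$, so $1-A_s>\alpha(1-\alpha)$. If $A_s=1$, then $b=0$ or $a=1$, so $c$ equals $\alpha$ or $\varepsilon$; as it exceeds neither, it is their minimum.
\end{proof}

\section{Large-Ensemble Guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following form of the inequality of \citet{hoeffding1963}. If $\overline Y$ is the average of $K$ independent variables, each in a fixed interval of length $w>0$, then for $r>0$ and either sign,
\begin{equation}\label{eq:hoeffding}
\Prob\bigl(\pm(\overline Y-\E\overline Y)>wr\bigr)\le e^{-2Kr^2}.
\end{equation}

\begin{proof}
\textbf{Step 1: concentration.} Apply \eqref{eq:hoeffding} with $r=r_K$ to the lower tails of $L_j(0)$ and $L_j(1)$ for each clean $j$, and to the upper tail of $L_i(\mu_i)$ for each corrupted $i$. These are at most $2N$ events, each of probability at most $\delta/(2N)$. Outside their union, Proposition~\ref{prop:sandwich} gives
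\begin{align}
\Vhat_j&\ge V_j-r_K&&(j\in\Dclean),\label{eq:lower}\\
\Vhat_i&\le V_i+(1-2V_i)r_K\le\bigl(1-\tfrac1K\bigr)V_i+r_K&&(i\in\Dcorr),\label{eq:upper}
\end{align}
where the last inequality uses $2Kr_K\ge\sqrt{2\log2}>1$.

\smallskip\noindent\textbf{Step 2: population scores.} Assumption~\ref{assu:clean} gives $V_j\ge\beta$ on $\mathcal C$. For $i\in\Dbulk$, the rank lies in $[1-\tau,1]$ except with probability at most $\gamma$, so
\[
V_i\le\E\bigl(\rho_i-1+\tfrac\tau2\bigr)^2\le\tfrac{\tau^2}4+\gamma\quad(p=2),\qquad V_i\le\E(1-\rho_i)\le\tau+\gamma\quad(p=1).
\]
Thus $V_i\le u$ on the bulk, and (i) follows from \eqref{eq:lower} and \eqref{eq:upper}.

\smallskip\noindent\textbf{Step 3: selection.} Under the hypotheses of (ii), at least $\alpha N$ examples score at least $\beta-r_K>(1-\frac1K)u+r_K$, so every member of $S_\alpha$ does. By \eqref{eq:upper}, each corrupted member has $V_i>u$ and hence lies in the tail. This proves (ii). If there are $n$ such members, then $n\le|\Dtail|$ and $nu\le\sum_{i\in\Dtail}V_i\le\vtail|\Dtail|$. Since $\cis=n/(\alpha N)$ and $|\Dtail|=\atrim\varepsilon N$, this proves (iii).
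\end{proof}

\paragraph{Remark (non-identical proxies).} Proposition~5 of \citet{hss2026} allows independent proxies with different laws $\mathcal P_k$. The proof above covers this case for both scores, with $\mathcal P=\frac1K\sum_k\mathcal P_k$. Indeed, $\E L_i(t)=V_i$ still holds, \eqref{eq:hoeffding} needs only independence, and Assumption~\ref{assu:bulk} passes from the $\mathcal P_k$ to their mixture.

\paragraph{Remark (the tail budget for TRV).} For TRV, $\vtail$ in (iii) bounds the average of $\mu_i(1-\mu_i)$. A bound on $\Var_{\mathcal P}[\rho_i]$ would not suffice, and Proposition~5 of \citet{hss2026} does not claim that it does. Take $N=6$ and $\alpha=\frac16$, with a bulk example of constant rank $1$ and a tail example of constant rank $\frac12$. Let two clean examples share the ranks $\frac16,\frac26$ in uniformly random order, and let the other two share $\frac46,\frac56$ likewise. With $\beta=\tb=\frac1{144}$, $\tau=10^{-3}$ and $\gamma=0$, the gap condition holds for large $K$. The tail example has rank variance zero, yet TRV always selects it.

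\subsection{The standard proof of Hoeffding's inequality}\label{app:hoeffding}

For $Y$ in an interval of length $w$, let $\psi(\lambda)=\log\E e^{\lambda(Y-\E Y)}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of $Y$ under the law reweighted by $e^{\lambda Y}$. It is at most $w^2/4$, because $Y$ stays within $w/2$ of the midpoint of the interval. Hence $\psi(\lambda)\le\lambda^2w^2/8$. By independence and Markov's inequality, the probability in \eqref{eq:hoeffding} is at most $\exp\bigl(K(\lambda^2w^2/8-\lambda wr)\bigr)$ for every $\lambda>0$. Taking $\lambda=4r/w$ gives $e^{-2Kr^2}$. \qed

\end{document}
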